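# Pathwise Stability of SGD Imposes No Smoothness on Multivariate Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nacson et al. (2023) proved that the linearly stable minima of a single hidden-layer ReLU network implement smooth functions, and deduced a depth separation. Their notion of stability controls the expected distance of stochastic gradient descent (SGD) from a minimum. We show that neither result extends to stability of the trajectories themselves. Fix any training set with $n$ distinct, non-collinear inputs, any batch size $B\le n-3$, and any step size $\eta\le B/30$. Then *every* interpolating network whose knots avoid the data has a twice-differentiable implementation near which SGD stays and converges, with probability arbitrarily close to one. This range of step sizes is optimal up to the constant, since the statement fails for every $\eta>B$. Shallow networks that are stable in this sense are therefore universal approximators. For the pyramid function used in the depth separation, omitting a single sample from each batch already removes the obstruction.

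## 1 Introduction

An overparameterized network can fit its training data in many ways, and dynamical stability is a leading explanation of how the optimizer chooses among them. Mulayoff et al. (2021) turned this explanation into a theorem about univariate functions, and Nacson et al. (2023) extended it to all dimensions. They showed that a shallow ReLU network $f$ at a linearly stable minimum of SGD satisfies

$$\|f\|_{\mathcal R,g}\le \frac1\eta-\frac12, \tag{1}$$

where the *stability norm* $\|f\|_{\mathcal R,g}$ is a weighted sum of the gradient jumps of $f$. They concluded that, at a fixed step size, stable shallow networks cannot approximate the pyramid $p(x)=\max(0,1-\|x\|_1)$, although two hidden layers represent it exactly.

Linear stability requires $\limsup_t\mathbb E\|\theta_t-\theta^*\|$ to be small. An expectation can be dominated by rare events, and SGD is known to converge under weaker conditions (Ziyin et al., 2023; Chemnitz & Engel, 2024). To read (1) as a restriction on what SGD can reach, one needs a version that holds under these weaker conditions, perhaps with a larger constant, another weight, or another norm.

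In this paper we show that no such version exists. For $\eta\le B/30$, every solution whose knots avoid the data has an implementation that is stable along trajectories, for both the linearized and the true dynamics (Sec. 3). The constant does not depend on the inputs, the labels, the dimension or the function. In Sec. 4 we prove a converse for $\eta>B$, so the step size at which stability starts to exclude functions is of order $B$. In Sec. 5 we deduce universal approximation and determine the batch sizes for which the pyramid can be approximated.

## 2 Background: Two notions of minima stability

Write $\bar x=(x,1)$ and $\sigma(z)=\max(0,z)$. Let $\mathcal F_k$ be the set of functions

$$f_\theta(x)=c+\sum_{i=1}^k a_i\,\sigma(\omega_i^\top\bar x),\qquad x\in\mathbb R^d,$$

where all parameters are trained. The *knots* of $f$ are the hyperplanes across which its gradient jumps. The training inputs $x_1,\dots,x_n$ are distinct, and the loss is $\mathcal L=\frac1{2n}\sum_j(f_\theta(x_j)-y_j)^2$.

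A *solution* is a network function with zero loss. A zero-loss parameter $\theta^*$ is a *differentiable minimum* if no $\omega_i^\top\bar x_j$ vanishes. The loss is then a polynomial near $\theta^*$.

SGD iterates

$$\theta_{t+1}=\theta_t-\gamma\sum_{j\in\mathfrak B_t}\big(f_{\theta_t}(x_j)-y_j\big)\nabla_\theta f_{\theta_t}(x_j),\qquad \gamma=\frac\eta B,$$

where the $\mathfrak B_t$ are independent, uniformly random subsets of $[n]$ of size $B$. At a differentiable minimum, set

$$u_j=\sqrt\gamma\,\nabla_\theta f_{\theta^*}(x_j),\qquad G_{jl}=u_j^\top u_l,\qquad T_{\mathfrak B}=I-\sum_{j\in\mathfrak B}u_ju_j^\top,$$

and write $T_j$ for $T_{\{j\}}$. The linearized dynamics are $\theta_{t+1}-\theta^*=T_{\mathfrak B_t}(\theta_t-\theta^*)$.

Nacson et al. call $\theta^*$ linearly stable if these dynamics satisfy $\limsup_t\mathbb E\|\theta_t-\theta^*\|\le\varepsilon$ whenever $\|\theta_0-\theta^*\|\le\varepsilon$. This forces $\lambda_{\max}(\nabla^2\mathcal L)\le2/\eta$. Their Lemma 3 states that every differentiable minimum satisfies

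$$1+2\|f\|_{\mathcal R,g}\le\lambda_{\max}(\nabla^2\mathcal L), \tag{2}$$

and (1) follows. Here $\|f\|_{\mathcal R,g}$ sums, over the knots $\{v^\top x=b\}$ with $\|v\|=1$, the size of the gradient jump times $g(v,b)=\min\{\tilde g(v,b),\tilde g(-v,-b)\}$. For a uniformly random training input $X$,

$$\tilde g(v,b)=\mathbb E[\sigma(v^\top X-b)]\;\big\|\mathbb E[\bar X\mathbf 1_{v^\top X>b}]\big\|.$$

We study the following alternative.

**Definition 1 (Pathwise stability).** A differentiable minimum $\theta^*$ is *pathwise stable* if both of the following hold.

- (i) For every $\theta_0$, the linearized dynamics satisfy $\limsup_t\|\theta_t-\theta^*\|\le\|\theta_0-\theta^*\|$ almost surely.
- (ii) For every $\varepsilon>0$ there is a $\delta>0$ such that SGD, started anywhere within $\delta$ of $\theta^*$, with probability at least $1-\varepsilon$ stays within $\varepsilon$ of $\theta^*$ and converges to a global minimum.

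A solution is pathwise stable if some pathwise stable minimum, of any width, implements it.

Condition (i) implies the definition of Nacson et al. with the limit and the expectation exchanged. Condition (ii) is classical stability in probability (Khasminskii, 2012), together with convergence. Our positive results establish both conditions, and our negative results rule out each of them.

## 3 Every solution is pathwise stable

**Theorem 1 (No constraint in function space).** *Assume that the training inputs do not lie on a line. Let $1\le B\le n-3$ and $0<\eta\le B/30$. Then every solution $f\in\mathcal F_k$ whose knots contain no training point is implemented by a pathwise stable minimum of width at most $k+n+2$.*

The proof is given in Apps. B and C. The assumption on the knots is the one under which (1) was proved. Thus no nontrivial condition on $f$ can replace (1) under pathwise stability.

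The range includes the MNIST experiments of Nacson et al., where $n=512$, $B=16$ and $\eta\le0.2$. For $B>60$ it also includes step sizes $\eta>2$, at which (2) shows that no differentiable minimum is linearly stable. The proof needs only that each subset of size $B$ has positive probability, so it also covers sampling with replacement.

### 3.1 Two criteria

We call a finite product of the matrices $T_{\mathfrak B}$ a *word*. Our results rest on the following lemma (see proof in App. A).

**Lemma 1.** *Let $\theta^*$ be a differentiable minimum.*

*(a) If $u_1,\dots,u_n$ are linearly independent and some word vanishes on their span, then $\theta^*$ is pathwise stable. Condition (ii) then also holds at all nearby minima and for all nearby step sizes.*

*(b) If $\prod_{|\mathfrak B|=B}|\det T_{\mathfrak B}|>1$, then both (i) and (ii) fail.*

To meet the hypothesis of (a) without changing $f$, we add *silent neurons*, whose outer weight is zero. A silent neuron with affine pre-activation $\ell/\sqrt\gamma$ appends the coordinate $\sigma(\ell(x_j))$ to each $u_j$, and its other gradient coordinates vanish. We call it "the silent neuron $\ell$". Such neurons can only increase the sharpness, yet they can be tuned to stabilize the minimum.

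### 3.2 Example

Take $B=1$, $u_1=(1,0)$ and $u_2=(b,1)$. Then $T_1T_2T_1=0$ for every $b$, while the sharpness is at least $b^2/(2\eta)$.

Now add a third sample $u_3=e+\xi w$, where $e$ lies in the original plane and $w$ is a unit vector orthogonal to it. The word $Z=T_1T_2T_1$ becomes $ww^\top$, and

$$Z\,T_3T_2^qT_3\,Z=\big[(1-\xi^2)^2+\xi^2\,e^\top T_2^qe\big]\,ww^\top.$$

If $b>1$ and $e^\top u_2\ne0$, then $e^\top T_2^qe\to-\infty$ along odd $q$. The bracket therefore vanishes for arbitrarily large values of $\xi$. In this way, the instability of an earlier sample cancels that of a new one.

Theorem 1 requires two further ideas. For a general $f$ we can keep only one of the vectors $u_j$ short, so the induction has to start from four points, three of which form a triangle. Larger batches are reached by adding one very sharp sample to every batch and retuning.

## 4 Step sizes above the batch size restore a bias

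The dependence on $B$ in Theorem 1 cannot be improved (see proof in App. D).

**Theorem 2 (Converse).** *Let $n\ge2$ and $\eta>B$.*

*(a) For every training set, some solution whose knots contain no training point is not pathwise stable.*

*(b) If $B=1$, every pathwise stable solution satisfies*

$$\|f\|_{\mathcal R,g}\le\frac{1+(\eta-1)^{1-n}}{2\eta}-\frac12 .$$

## 5 Pathwise stability does not lead to depth separation

Theorem 1 gives universal approximation at a fixed step size and on a fixed training set. Both results of this section are proved in App. E.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\Omega$ be a compact set containing the training inputs. Every continuous function on $\Omega$ that fits the data is a uniform limit of pathwise stable solutions.*

For the pyramid we obtain the exact range of batch sizes, and for $B=1$ the exact critical step size.

**Theorem 3.** *Let $d\ge2$ and $y_j=p(x_j)$. Assume that the support of $p$ lies in the interior of the convex hull $\Omega$ of the training inputs.*

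*(a) If $B\le n-1$ and $0<\eta<B$, then $p$ is a uniform limit on $\Omega$ of pathwise stable solutions.*

*(b) If $B=n$, or if $B=1$ and $\eta>1$, then $p$ is not a limit in $L^1(\Omega)$ of pathwise stable solutions.*

## 6 Related work

Moment stability of SGD was analyzed by Wu et al. (2018), Ma & Ying (2021), and Mulayoff & Michaeli (2024). Beyond the two papers discussed above, function space consequences of flatness were derived by Qiao et al. (2024) and Liang et al. (2025). The latter showed that the constraint is weak near the boundary of high-dimensional data. All these results concern moment stability or bounded sharpness, and our theorems do not contradict them.

The closest works are those of Ziyin et al. (2023) and Chemnitz & Engel (2024). Ziyin et al. related convergence in probability of the linearized dynamics to a Lyapunov exponent. They also showed that some data distributions separate it from moment stability. Chemnitz & Engel proved, for $B=1$ and under regularity assumptions, that the sign of this exponent determines which minima nonlinear SGD can reach. Neither work identifies the *functions* that meet the criterion. Here the data and the function are prescribed, and the Hessians must be realized by a ReLU network. Lemma 1 is an elementary relative of their criteria. We prove it because our minima have singular update matrices, which Chemnitz & Engel exclude.

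Several ingredients are classical. An update with $\|u_j\|=1$ is the projection step of Kaczmarz (1937). Matrix families with a zero product are called mortal (Paterson, 1970), and their role for random products of singular $2\times2$ matrices was studied by Duarte et al. (2025). Changing the Hessian while preserving the function goes back to Dinh et al. (2017).

## 7 Conclusion

The smoothness bias and the depth separation of Nacson et al. (2023) depend on taking an expectation before a limit. Along individual trajectories, stability excludes no solution whose knots avoid the data until the step size is of the order of the batch size.

Our words are very long, and the neighborhoods in Lemma 1 may be very small. We therefore make no claim that typical training finds these minima. The results show that a proof of smoothness for the limits of SGD must use more than local stability, such as the initialization or the training time. We leave open the best constant in Theorem 1, its validity for collinear inputs and for $B\in\{n-2,n-1\}$, and the case of random reshuffling.

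## A Proof of Lemma 1

**Part (a).** Let $E$ be the span of the $u_j$. Each $T_{\mathfrak B}$ preserves $E$ and is the identity on $E^\perp$. The vanishing word almost surely occurs in the batch sequence. From then on, the linearized $\theta_t-\theta^*$ equals the projection of $\theta_0-\theta^*$ onto $E^\perp$. This proves (i).

For (ii), let $r(\theta)\in\mathbb R^n$ be the vector of residuals. Let $\Phi(\theta)$ have columns $\sqrt\gamma\nabla_\theta f_\theta(x_j)$, and let $D_{\mathfrak B}$ be the diagonal indicator matrix of $\mathfrak B$. One step of SGD is $\theta'=\theta-\sqrt\gamma\,\Phi(\theta)D_{\mathfrak B}r(\theta)$. Near $\theta^*$ we therefore have the exact identity

$$r(\theta')=A_{\mathfrak B}(\theta)r(\theta),\qquad A_{\mathfrak B}(\theta)=I-\Big(\int_0^1\Phi\big(\theta+z(\theta'-\theta)\big)\,dz\Big)^{\!\top}\Phi(\theta)D_{\mathfrak B}.$$

The matrix $A_{\mathfrak B}$ is continuous in $\theta$ and $\eta$. At $\theta^*$ it satisfies $A_{\mathfrak B}\Phi^\top=\Phi^\top T_{\mathfrak B}$. Since $\Phi^\top$ is onto, the product of the $A_{\mathfrak B}(\theta^*)$ along the vanishing word is zero.

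Let that word have length $J$ and probability $\pi>0$. Fix $\Lambda>\max(1,\max_{\mathfrak B}\|A_{\mathfrak B}(\theta^*)\|)$, and choose $\kappa>0$ with $\pi\log\kappa+J\log\Lambda<0$. By continuity, there is an open ball $\mathcal U$ around $\theta^*$ such that, for all nearby step sizes:

- $\|A_{\mathfrak B}(\theta)\|\le\Lambda$ and $\|\theta'-\theta\|\le C\|r(\theta)\|$ on $\mathcal U$;
- the product along the word has norm at most $\kappa$ when its factors are evaluated at arbitrary points of $\mathcal U$.

Split time into blocks of length $J$. Put $Y_i=\kappa$ if block $i$ is the vanishing word, and $Y_i=\Lambda^J$ otherwise. The $Y_i$ are i.i.d. with $\mathbb E\log Y_i<0$. By the strong law of large numbers,

$$S=J\Lambda^J\sum_{i\ge0}Y_1\cdots Y_i<\infty\quad\text{almost surely}.$$

The residual norms before the first exit from $\mathcal U$ sum to at most $S\|r(\theta_0)\|$. Hence the path up to and including that exit has length at most $CS\|r(\theta_0)\|$.

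This bound tends to zero in probability as $\theta_0$ approaches any minimum in $\mathcal U$. With probability tending to one, there is then no exit and the whole path is arbitrarily short. On that event the iterates converge and $r(\theta_t)\to0$.

**Part (b).** By the strong law, $|\det(T_{\mathfrak B_t}\cdots T_{\mathfrak B_0})|\to\infty$ almost surely. Some coordinate vector thus has an unbounded orbit with positive probability, so (i) fails.

Each $T_{\mathfrak B}$ is invertible. On a small ball $\mathcal U$ around $\theta^*$, each SGD map is therefore injective, with Jacobian determinant at least $J_{\mathfrak B}>0$ in absolute value, where $\prod_{\mathfrak B} J_{\mathfrak B}>1$. For a fixed batch sequence, the points that remain in $\mathcal U$ for $t$ steps have volume at most $\operatorname{vol}(\mathcal U)/\prod_{i<t}J_{\mathfrak B_i}$. This tends to zero almost surely. By Fubini's theorem, SGD leaves $\mathcal U$ almost surely from almost every initialization, so (ii) fails. ∎

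## B Constructing vanishing words

### B.1 Regular chains

We lower the rank of a word one unit at a time, using one parameter for each unit.

Let $W_1,\dots,W_m$ be $m\times m$ matrices depending smoothly on $s\in\mathbb R^m$. A *chain* is a sequence

$$Z_0=I,\qquad Z_i=Z_{i-1}^\circ W_iZ_{i-1},$$

where, for each $i$, the symbol $Z^\circ$ stands for either $Z$ or $Z^\top$.

Suppose $Z_{i-1}$ has constant rank $r$ on a manifold. Choose local smooth bases $P$ and $Q$ of the ranges of $Z_{i-1}$ and $(Z_{i-1}^\circ)^\top$. Then $Z_i=Q_*(Q^\top W_iP)P_*$, with $P_*$ and $Q_*$ of rank $r$. The rank therefore drops exactly at the zeros of

$$\Delta_i=\det(Q^\top W_iP).$$

The $r\times r$ minors of $Z_i$ equal $\Delta_i$ times smooth functions with no common zero. So $Z_i$ determines $\Delta_i$ up to a nonvanishing smooth factor. This gives the following invariance.

$(\ast)$ Suppose the matrices $U_i(Z_i\oplus\lambda_i)V_i$ also obey a chain recursion, where $U_i$, $V_i$ and the scalars $\lambda_i$ are smooth and invertible. Then their ranks are larger by one, and their determinants $\Delta_i$ are the same up to nonvanishing smooth factors.

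**Definition 2.** A chain is *regular at $s^*$* if there are nested manifolds $\mathcal M_0\supset\dots\supset\mathcal M_m=\{s^*\}$, with $\mathcal M_0$ open in $\mathbb R^m$, such that for each $i\ge1$:

- $\mathcal M_i$ is the zero set of $\Delta_i$ in $\mathcal M_{i-1}$;
- the differential of $\Delta_i$ along $\mathcal M_{i-1}$ is nonzero at $s^*$;
- $Z_i$ has rank $m-i$ on $\mathcal M_i$.

In particular, $Z_m(s^*)=0$.

**Lemma 2 (Persistence).** *Suppose the $W_i$ depend smoothly on a further scalar $\epsilon$, and the chain at $\epsilon=0$ is regular at $s^*$. Then near $(s^*,0)$ there are nested manifolds $\hat{\mathcal M}_i\subset\mathbb R^{m+1}$ with the three properties above, the differentials being nonzero throughout. The last one is a smooth curve $(s(\epsilon),\epsilon)$ with $s(0)=s^*$.*

*Proof.* Suppose $\hat{\mathcal M}_{i-1}$ has been constructed and meets $\{\epsilon=0\}$ transversally in $\mathcal M_{i-1}$. The function $\Delta_i$ is smooth on it and has nonzero differential along $\mathcal M_{i-1}$. By the implicit function theorem, its zero set $\hat{\mathcal M}_i$ is locally a manifold that meets $\{\epsilon=0\}$ transversally in $\mathcal M_i$. On this set $Z_i$ has rank at most $m-i$, and equality holds by lower semicontinuity of the rank. Finally, $\hat{\mathcal M}_m$ is a curve transversal to $\{\epsilon=0\}$, hence a graph over $\epsilon$. ∎

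### B.2 Adding a training point

Fix $\gamma$ and a solution $f$, and use the formula for $T_{\mathfrak B}$ for sets of any size. Assume that each $x_m$ lies outside the convex hull of its predecessors. Let $E_m=\operatorname{span}(u_1,\dots,u_m)$.

We say that $\mathsf P(m,b)$ holds if there is a smooth family of differentiable minima implementing $f$, indexed by $s\in\mathbb R^m$ near some $s^*$, such that:

- $G_{jl}>0$ for all $j,l\le n$, and $G_{22}>2$;
- $u_1,\dots,u_m$ are linearly independent, so that Gram–Schmidt identifies $E_m$ with $\mathbb R^m$;
- some nonempty words $W_1,\dots,W_m$, made of batches in $[m]$ of size $b$, define a chain on $E_m$ that is regular at $s^*$.

The transpose of a word is a word. Hence $\mathsf P(n,B)$ implies the hypothesis of Lemma 1(a).

**Lemma 3 (Extension).** *If $b<m<n$ and $\mathsf P(m,b)$ holds, then either of $\mathsf P(m+1,b)$ and $\mathsf P(m+1,b+1)$ can be obtained by adding one silent neuron.*

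*Proof.* Take an affine function that is negative at $x_1,\dots,x_m$, positive at $x_{m+1}$, and nonzero at all training points. Add a positive multiple of it as a silent neuron. This leaves $u_1,\dots,u_m$ unchanged and keeps all entries of $G$ positive.

Write $u_{m+1}=e+\xi w$, where $e=e(s)\in E_m$ and $w\perp E_m$ is a unit vector. The scale of the neuron does not affect $e$. It lets $\xi$ take any value above a locally bounded threshold $\xi_0(s)$. We use $\xi$ as the new parameter.

*Powers of an old batch.* Let $U=T_{\mathfrak B}$, where $2\in\mathfrak B\subset[m]$ and $s=s^*$. By Perron's theorem, the top eigenvalue $\mu\ge G_{22}>2$ of $(G_{jl})_{j,l\in\mathfrak B}$ has a positive eigenvector $(c_j)$. Then $\sum_j c_ju_j$ is an eigenvector of $U$ with eigenvalue $1-\mu$. Its inner product with $e$ is $\sum_jc_jG_{j,m+1}>0$. The spectrum of $U$ lies in $[1-\mu,1]$, so for some $c>0$ and all large odd $q$,

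$$N_q:=-e^\top U^qe\ \ge\ c\,(\mu-1)^q=c\,\|U\|^q. \tag{3}$$

*Keeping the batch size.* The old words fix $w$. Their determinants are thus unchanged on $E_{m+1}$, and $Z_m=ww^\top$ on the line $s=s^*$. Let $T$ be the matrix of a batch of size $b$ in $[m+1]$ that contains $m+1$. Take $|\mathfrak B|=b$ in (3), and set $W_{m+1}=TU^qT$. Since $Tw=(1-\xi^2)w-\xi e$,

$$\Delta_{m+1}=(1-\xi^2)^2-N_q\xi^2 .$$

This has a simple zero with $\xi^2>N_q$, which exceeds $\xi_0(s^*)^2$ for large odd $q$. So $\mathsf P(m+1,b)$ holds.

*Raising the batch size.* Put $\epsilon=1/\xi$. For a nonempty old word $W$, let $W'$ be the word obtained by adding $m+1$ to each of its batches. We claim that for small $\epsilon>0$,

$$W'=(A\oplus0)+\lambda\,(w+\epsilon y)(w+\epsilon z)^\top, \tag{4}$$

where $A$ acts on $E_m$ and $y,z\in E_m$. Moreover, $(A,y,z,1/\lambda)$ extends smoothly to $\epsilon=0$, where it equals $(W,e,e,0)$.

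For a single batch matrix $T$, this holds with

$$A=T+\frac{\epsilon^2}{1-\epsilon^2}ee^\top,\qquad y=z=\frac e{1-\epsilon^2},\qquad\lambda=1-\epsilon^{-2}.$$

The product of two matrices of the form (4), with left factor indexed by $1$ and right factor by $2$, again has this form. Indeed, with $\kappa=1+\epsilon^2z_1^\top y_2$, multiplying out gives

$$A=A_1\Big(I-\frac{\epsilon^2y_2z_1^\top}{\kappa}\Big)A_2,\qquad y=y_1+\frac{A_1y_2}{\lambda_1\kappa},\qquad z=z_2+\frac{A_2^\top z_1}{\lambda_2\kappa},\qquad\lambda=\lambda_1\lambda_2\kappa. \tag{5}$$

The claim follows by induction on the length of $W$.

Write $[W']$ for the matrix $A$ in (4). It is the Schur complement of the $(w,w)$ entry, so this operation commutes with transposition. We have $[Z_1']=[W_1']$. For $i\ge2$, (5) gives

$$[Z_i']=[Z_{i-1}']^\circ\,\tilde W_i\,[Z_{i-1}'],$$

where $\tilde W_i$ is smooth in $(s,\epsilon)$ and equals $W_i$ at $\epsilon=0$. Lemma 2 therefore applies to the chain $[Z_i']$.

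The right side of (4) equals $(I+\epsilon yw^\top)(A\oplus\lambda)(I+\epsilon wz^\top)$. By $(\ast)$, the words $Z_1',\dots,Z_m'$ satisfy the first $m$ stages of Definition 2 on $E_{m+1}$, at every point $(s(\epsilon),\epsilon)$ with small $\epsilon>0$. Along this curve,

$$Z_m'=\lambda(w+\epsilon y)(w+\epsilon z)^\top.$$

Now take $|\mathfrak B|=b+1$ in (3), which is possible because $b<m$, and set $W_{m+1}=U^q$. Since $Uw=w$,

$$\Delta_{m+1}=1+\epsilon^2F_q(\epsilon),\qquad F_q(\epsilon)=z^\top U^qy,$$

where $y$, $z$ and $U$ are evaluated along the curve, which does not depend on $q$.

We have $F_q(0)=-N_q$. For $0\le\epsilon\le2N_q^{-1/2}$, the bound (3) gives

$$|F_q'(\epsilon)|\le Cq\,\|U(s^*)\|^q(1+C\epsilon)^q\le C'qN_q .$$

Substitute $\epsilon=\zeta N_q^{-1/2}$. Since $qN_q^{-1/2}\to0$, the function $\Delta_{m+1}$ converges to $1-\zeta^2$ in $C^1[0,2]$ along odd $q$. For large odd $q$ it thus has a simple zero near $\zeta=1$. At this zero $\epsilon$ is arbitrarily small, so $\xi$ is above its threshold. Hence $\mathsf P(m+1,b+1)$ holds. ∎

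## C Proof of Theorem 1

It suffices to establish $\mathsf P(4,1)$ with at most $k+6$ neurons. We then apply Lemma 3 a total of $n-4$ times, raising the batch size in $B-1$ of them, and conclude by Lemma 1(a).

### C.1 Ordering the data

Choose a nondegenerate triangle of training points with least area. It contains no other training point. While other points remain, the convex hull of the remaining points has a vertex outside the triangle. Give that vertex the largest unused index and remove it. This produces the ordering required in App. B.2.

Separate $x_4$ from the triangle by a linear functional that is largest at $x_4$ and takes distinct values at the three vertices. Call the vertex with the largest value $x_1$. After normalization, we obtain an affine function $\psi$ with

$$\psi(x_1)=0,\qquad\psi(x_2)<0,\qquad\psi(x_3)<0,\qquad\psi(x_4)=1 .$$

Also fix affine functions $\phi_1,\phi_2,\phi_3$ that sum to one and satisfy $\phi_i(x_j)=\delta_{ij}$ for $j\le3$.

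### C.2 The network

Write $f$ as an affine function plus one neuron per knot. Using $\sigma(z)=z+\sigma(-z)$, orient these neurons so that they are inactive at $x_1$. Implement the affine part as a constant plus $\sigma(\ell_0)-\sigma(-\ell_0)$, where $\ell_0$ is affine with $\ell_0(x_1)=\nu^2$. Rescale all neurons so that their outer weights are $\pm\nu$.

For small $\nu>0$ this is a differentiable minimum of width at most $k+2$. Only one neuron is active at $x_1$, and its activation there is $\nu$. Therefore

$$G_{jl}\ge\gamma\big(1-(k+2)\nu^2\max_i\|\bar x_i\|^2\big)>0,\qquad \gamma_1:=G_{11}=\gamma\big(1+\nu^2+\nu^2\|\bar x_1\|^2\big).$$

Since $\gamma\le\frac1{30}<\frac19-\frac1{13}$, we can fix $\nu$ so small that

$$13\big(\tfrac19-\gamma_1\big)>1. \tag{6}$$

Let $\vartheta=\pi/12$. Add the three silent neurons

$$\begin{aligned}
\ell_1&=\alpha\phi_1+N(\phi_2\cos\vartheta+\phi_3\sin\vartheta)+\sqrt N(1-\phi_1),\\
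\ell_2&=\alpha\phi_1+N(\phi_2\sin\vartheta+\phi_3\cos\vartheta)+\sqrt N(1-\phi_1),\\
\ell_3&=\beta+(t-\beta)\psi .
\end{aligned}$$

Here $\alpha$ is near $2/3$, $\beta>0$, and $N$ and $t$ are large. None of these functions vanishes at a training point. For $\ell_1$ and $\ell_2$, either the coefficient of $N$ or that of $\sqrt N$ is nonzero, or the value is $\alpha$. For $\ell_3$, either $\psi\neq0$ or the value is $\beta$. The neuron $\ell_3$ is inactive at $x_2$ and $x_3$, so $u_1,u_2,u_3$ do not depend on $t$.

Add a fourth silent neuron as in the proof of Lemma 3. Then $u_4=e+\xi w$, with $e\in E_3$ and with $\xi>\xi_0$ free. The parameters are $s=(\beta,\alpha,\xi,t)$, and the chain is

$$Z_1=T_1,\qquad Z_2=T_1T_3T_2T_1,\qquad Z_3=Z_2T_4Z_2,\qquad Z_4=Z_3^\top\,T_j^qT_4T_j^q\,Z_3,$$

where $j\in\{2,3\}$ and $q$ are chosen below.

### C.3 The four determinants

**First determinant.** We have $\Delta_1=1-\|u_1\|^2=1-\gamma_1-2\alpha^2-\beta^2$. It has a simple positive zero in $\beta$, which defines $\mathcal M_1$. There $T_1$ is the orthogonal projection onto $u_1^\perp$.

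**Second determinant.** On $\mathcal M_1$, put $\tilde u_j=T_1u_j$ and $H_{jl}=\tilde u_j^\top\tilde u_l=G_{jl}-G_{1j}G_{1l}$. Let $X$ be the restriction of $Z_2$ to $E_3$. On the plane $E_3\cap u_1^\perp$, it equals

$$I-\tilde u_2\tilde u_2^\top-\tilde u_3\tilde u_3^\top+G_{23}\,\tilde u_3\tilde u_2^\top .$$

Its determinant and trace on this plane are

$$\Delta_2=(H_{22}-1)(H_{33}-1)+G_{12}G_{13}H_{23},\qquad\tau=2-H_{22}-H_{33}+G_{23}H_{23}.$$

As $N\to\infty$,

$$\frac{G_{22}}{N^2},\frac{G_{33}}{N^2}\to1,\qquad\frac{G_{23}}{N^2}\to\frac12,\qquad\frac{G_{12}}N,\frac{G_{13}}N\to\alpha\sqrt{3/2}.$$

Hence the polynomial $\Delta_2/N^4$ in $\alpha$ converges coefficientwise to $1-\frac94\alpha^2$. For large $N$ it has a simple zero that tends to $2/3$, which defines $\mathcal M_2$. At this zero,

$$\frac\tau{N^4}\to-\frac1{12},\qquad\operatorname{dist}^2\big(u_1,\operatorname{span}(u_2,u_3)\big)\to\frac19,\qquad\beta^2\to\frac19-\gamma_1. \tag{7}$$

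So for large $N$, the vectors $u_1,u_2,u_3$ are independent, $G_{22},G_{33}>2$, and $\tau<0$. In particular, $X=v\tilde v^\top$ has rank exactly one, with $\tilde v^\top v=\tau$.

**Third determinant.** Let $h$ be the projection onto $E_3$ of the coordinate vector contributed by $\ell_3$. Then

$$e=e^0+th,\qquad \xi_0^2=(1-\|h\|^2)t^2+O(t),$$

where $e^0$ does not depend on $t$. We have $h^\top u_1=\beta$ and $h^\top u_2=h^\top u_3=0$. It follows that $\|h\|^2=\beta^2/\operatorname{dist}^2(u_1,\operatorname{span}(u_2,u_3))$ and

$$h^\top Xh=\|T_1h\|^2-\beta^2(G_{12}^2+G_{13}^2)+\beta^2G_{23}G_{12}G_{13}.$$

Put $\kappa=-h^\top Xh/\tau$. By (7), $\|h\|^2/\beta^2\to9$ and $\kappa/\beta^2\to4$. By (6), we can now fix $N$ so large that

$$\kappa>1-\|h\|^2\ge0. \tag{8}$$

The ranges of $Z_2$ and $Z_2^\top$ on $E_4$ have bases $(v,w)$ and $(\tilde v,w)$. Thus

$$\Delta_3=\det\begin{pmatrix}\tau-(\tilde v^\top e)(e^\top v)&-\xi\,\tilde v^\top e\\-\xi\,e^\top v&1-\xi^2\end{pmatrix}=\tau(1-\xi^2)-e^\top Xe .$$

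It has a simple zero in $\xi$ at

$$\xi^2=1-\frac{e^\top Xe}\tau=\kappa t^2+O(t).$$

By (8), there is a $t_0$ such that this value exceeds $\max(1,\xi_0^2)$ for all $t\ge t_0$. It defines the curve $\mathcal M_3$. On this curve $Z_3$ has rank exactly one, since $1-\xi^2\ne0$.

The vector $v-(e^\top v/\xi)w$ lies in the range of $Z_2$ and is orthogonal to $u_4$, so $T_4$ fixes it. Its image under $Z_2$,

$$y=\tau v-\frac{e^\top v}\xi\,w,$$

is nonzero and therefore spans the range of $Z_3$.

**Fourth determinant.** Since $0\ne v\in E_3\cap u_1^\perp$, we can choose $j\in\{2,3\}$ with $u_j^\top v\ne0$. We have

$$T_j^q=I+\mu_qu_ju_j^\top,\qquad\mu_q=\frac{(1-G_{jj})^q-1}{G_{jj}},$$

and $|\mu_q|\to\infty$ with alternating signs. Let $z=T_j^qy$, so that $\Delta_4=\|z\|^2-(u_4^\top z)^2$.

For the first term, $\|z\|^2=A_q+\chi(t)$, where $A_q=\tau^2\|T_j^qv\|^2\to\infty$ and $\chi=(e^\top v)^2/\xi^2$. The rational function $\chi$ does not depend on $q$, and both $\chi$ and $\chi'$ are bounded on $[t_0,\infty)$.

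For the second term,

$$u_4^\top z=(\tau-1)\,e^\top v+\tau\mu_q(u_j^\top v)G_{j4}=\rho\,(t-t_q)$$

for some $t_q$, where $\rho=(\tau-1)h^\top v$. Here $G_{j4}>0$ does not depend on $t$, and $\rho\ne0$ because $h^\top Xh\ne0$. Along one parity of $q$ we thus have $t_q\to+\infty$. For such large $q$, the function

$$\Delta_4=A_q+\chi(t)-\rho^2(t-t_q)^2$$

is positive at $t_q>t_0$ and tends to $-\infty$, so it has a zero $t^*>t_q$. Its derivative there is at most $\sup|\chi'|-2|\rho|\sqrt{A_q}<0$, so the zero is simple.

The chain is therefore regular. Silent neurons preserve the positivity of the entries of $G$, so $\mathsf P(4,1)$ holds. ∎

## D Proof of Theorem 2

Here $\gamma>1$. Write $K=G/\gamma$.

**Part (a).** Choose a unit vector $v$ for which the numbers $t_j=v^\top x_j$ are distinct, and index them increasingly. Let $\mathcal T$ contain three points from each gap $(t_j,t_{j+1})$. Given $M>0$, let $f_M$ be a continuous piecewise linear function of $v^\top x$ that equals $y_j$ near each $t_j$ and whose slope jumps by at least $M$ in absolute value at each $b\in\mathcal T$. Such a solution is obtained by adding tall tent functions inside the gaps.

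Consider any differentiable minimum implementing $f_M$. For $z\in\mathbb R^n$, put $h_\pm(b)=\sum_jz_j\sigma(\pm(t_j-b))$. The neurons on the knot $\{v^\top x=b\}$ have pre-activations $\pm c_i(v^\top x-b)$, with $c_i>0$ and $\sum_i|a_i|c_i\ge M$.

We estimate each such neuron as in the proof of (2) by Nacson et al. Its contribution to $z^\top Kz$ is

$$c_i^2h_\pm(b)^2+a_i^2\Big\|\sum_{j\text{ active}}z_j\bar x_j\Big\|^2\ \ge\ \Big(c_i^2+\frac{a_i^2}{1+b^2}\Big)h_\pm(b)^2\ \ge\ \frac{2|a_i|c_i}{\sqrt{1+b^2}}\,h_\pm(b)^2 .$$

Including the output bias, we get

$$z^\top Kz\ge\Big(\sum_jz_j\Big)^2+M\,Q(z),\qquad Q(z)=\sum_{b\in\mathcal T}\frac{2\min\{h_+(b)^2,h_-(b)^2\}}{\sqrt{1+b^2}} .$$

Suppose $Q(z)=0$. On each gap, one of the affine functions $h_\pm$ has two zeros and so vanishes identically. Each partial sum $P_j=\sum_{l\le j}z_l(1,t_l)$ then equals $0$ or $P_n$. Thus $z_j(1,t_j)\in\{0,\pm P_n\}$ for all $j$. The vectors $(1,t_j)$ are pairwise nonparallel, so $z$ has at most one nonzero entry.

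Hence $(\sum_jz_j)^2=1$ at every zero of $Q$ on the unit sphere. By compactness, as $M\to\infty$ and uniformly over implementations,

$$\lambda_{\min}(K)\ge1-o(1),\qquad\max_jK_{jj}\ge\frac Mn\max_{\|z\|=1}Q(z)\to\infty .$$

Let $c=(\gamma-1)/2$. For large $M$, every eigenvalue of every principal submatrix $G_{\mathfrak B}$ is at least $1+c$. Therefore $|\det T_{\mathfrak B}|=|\det(I-G_{\mathfrak B})|\ge c^B$ for all batches. For a batch containing the largest diagonal entry, it is at least $c^{B-1}(\gamma\max_jK_{jj}-1)$. The product over batches exceeds one for large $M$, and Lemma 1(b) applies.

**Part (b).** The output bias gives $K_{jj}\ge1$, so $|\det T_j|=\eta K_{jj}-1\ge\eta-1$. By Lemma 1(b), the product of these $n$ numbers is at most one. Each of them is therefore at most $(\eta-1)^{1-n}$. Since $\lambda_{\max}(\nabla^2\mathcal L)\le\frac1n\operatorname{tr}K$, the claim follows from (2). ∎

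## E Approximation proofs

We use the following support theorem (Helgason, 1999, Ch. I, Cor. 2.8). If a compactly supported continuous function on $\mathbb R^d$, $d\ge2$, integrates to zero over every hyperplane disjoint from a compact convex set, then it vanishes outside that set.

**Lemma 4.** *Let $\Omega$ be a compact set containing the training inputs, let $C$ be nonempty, compact and convex, and let $F$ be continuous on $\Omega$ and zero on $C\cap\Omega$. Let $V$ be the span of the neurons $\sigma(\ell)$ for which $\ell$ is negative on $C$ and nonzero at all training points. Then $F$ is a uniform limit on $\Omega$ of functions in $V$ that agree with $F$ at the training points.*

*Proof.* Let a signed measure $\nu$ on $\Omega$ annihilate $V$. By continuity, it annihilates $\sigma(v^\top x-b)$ whenever $\|v\|=1$ and $b>\max_{x\in C}v^\top x$. Its mollification $\nu_\delta$ at radius $\delta$ does the same for $b>\max_{x\in C}v^\top x+\delta$.

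Differentiating twice in $b$ shows that $\nu_\delta$ integrates to zero over every hyperplane disjoint from the closed $\delta$-neighborhood of $C$. By the support theorem, $\nu_\delta$ is supported in that neighborhood. Letting $\delta\to0$, we find that $\nu$ is supported in $C$, so it annihilates $F$. The Hahn–Banach theorem gives $F\in\overline V$.

Evaluation at the training points maps $V$ onto a subspace of $\mathbb R^n$. This subspace is closed, so it contains the vector of values of $F$. A fixed linear right inverse corrects the interpolation errors of an approximating sequence, by functions that tend uniformly to zero. ∎

**Proof of Corollary 1.** Apply Lemma 4 with $C$ a point outside $\Omega$, and then apply Theorem 1 to each approximant. ∎

**Proof of Theorem 3.** For (a), let $x_1,x_2$ be consecutive training points on an edge of $\Omega$. Since $d\ge2$, the segment $C=[x_1,x_2]$ lies in the boundary of $\Omega$, so $p$ vanishes on it. Order the other points by removing vertices as in App. C.1.

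Lemma 4 gives solutions arbitrarily close to $p$ whose neurons are all inactive at $x_1$ and $x_2$. Fix one, and rescale its neurons so that the outer weights are small enough to make all entries of $G$ positive.

Choose an affine $\phi$ that is nonzero at all training points, with $\phi(x_1)=1$ and $\phi(x_2)=1+\nu$ for some $0<\nu<1$. Add the silent neuron $\alpha\phi$, with $\alpha>0$. The nonzero coordinates of the first two gradients are then

$$u_1=(\sqrt\gamma,\ \alpha),\qquad u_2=(\sqrt\gamma,\ \alpha(1+\nu)).$$

Add a second silent neuron as in the proof of Lemma 3, which makes $\xi=\operatorname{dist}(u_2,E_1)>\xi_0$ a free parameter. Take the chain $Z_1=T_1$, $Z_2=T_1T_2T_1$. Its determinants are

$$\Delta_1=1-\gamma-\alpha^2,\qquad\Delta_2=1-\xi^2 .$$

Since $\gamma<1$, the first has a simple positive zero. At that zero $\xi_0^2=\gamma\alpha^2\nu^2<1$, so the simple zero $\xi=1$ of the second is attainable. Also $G_{12}=1+\alpha^2\nu>1$, which gives $G_{22}=G_{12}^2+1>2$. Thus $\mathsf P(2,1)$ holds. Lemma 3 yields $\mathsf P(n,B)$ for every $B\le n-1$, and Lemma 1(a) completes the proof.

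For (b), first let $B=n$, so that the dynamics are deterministic. An eigenvalue of $I-\eta\nabla^2\mathcal L$ below $-1$ contradicts (i) directly, and contradicts (ii) by the linearized instability theorem for smooth maps. Hence (2) gives (1). If instead $B=1$ and $\eta>1$, Theorem 2(b) applies. In both cases the stability norms of pathwise stable solutions are uniformly bounded. By Propositions 1 and 2 of Nacson et al. (2023), under our assumptions no sequence of shallow networks with bounded stability norm converges to $p$ in $L^1(\Omega)$. ∎
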